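# On the Noise Thresholds of Upside-Down Reinforcement Learning, Goal-Conditioned Supervised Learning, and Online Decision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much transition noise the policies of Episodic Upside-Down Reinforcement Learning can tolerate. For noise level $\delta$, regularization strength $\epsilon$ and horizon $N$, the general asymptotic estimate of Štrupl et al. (2025) requires $\delta\lesssim\epsilon^N$. We find the exact exponent in each of their three segment spaces. It never exceeds $\lfloor N/2\rfloor$, and this value is attained. For trailing segments and attainable commands it equals $1$ for every horizon. In that case the fitted policies have error $O(\delta)$ during the first $n$ iterations whenever $\delta\lesssim\epsilon+1/n$, and this condition is sharp. The result covers entropy regularization and finite batches, and with entropy regularization it strengthens relative continuity to ordinary continuity. For arbitrary commands and no regularization, the number of iterations that can be guaranteed to be safe is of exact order $(\log(1/\delta))^{1/(N-1)}$. Two example environments supply all lower bounds.

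## 1 Introduction

A reinforcement learning agent is not shown correct actions, but it can produce labels of its own: whatever an episode achieved, its actions demonstrate one way of achieving it. Upside-Down Reinforcement Learning (Schmidhuber, 2019; Srivastava et al., 2019), Goal-Conditioned Supervised Learning (GCSL; Ghosh et al., 2021) and Online Decision Transformers (ODT; Zheng et al., 2022) alternate between collecting episodes and imitating them under such labels. In a noisy environment some labels are wrong, because a bad action may succeed by accident. We are guided by two questions. *1)* How much regularization keeps these errors small forever? *2)* For how long do they stay small without it?

Štrupl et al. (2025) model the three algorithms by a single recursion, episodic UDRL (eUDRL). Their main theorems say that the accumulation points of its policies are continuous at deterministic kernels, relative to the sets of optimal actions. Two of these theorems need a special assumption: either every critical state is an initial state, or the optimal policy is unique. The third needs neither, but mixes the policy with the uniform distribution at a weight $\epsilon$ that stays away from $0$. Its error estimate has order $\delta\epsilon^{-N}$, so it asks for $\epsilon\gtrsim\delta^{1/N}$. The agent then loses far more to regularization than to noise.

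We replace $N$ by the optimal exponent $\kappa$. It depends on which segments are used for training and on whether the issued commands could be fulfilled in the absence of noise.

| Training segments | Attainable commands | Arbitrary commands |
|---|---|---|
| diagonal | $0$ | $0$ |
| trailing | $1$ | $\lfloor N/2\rfloor$ |
| all | $\max\{1,\lfloor (N-1)/2\rfloor\}$ | $\lfloor N/2\rfloor$ |

*Table 1: The critical exponent $\kappa$ for $N\ge2$.*

Our main theorem (theorem 11) concerns the joint limit $\delta,\epsilon\to0$. If $\delta/\epsilon^\kappa\to0$, all accumulation points become optimal on all critical states. If $\delta/\epsilon^\kappa\to\infty$, there are environments in which the probability of acting optimally at a critical state tends to $0$.

Two observations lead to the improvement. First, the episodes that create wrong labels at a state also create correct ones through exploration. A rarely visited state is therefore protected if its remaining horizon is short, and this halves the exponent. Second, with trailing segments and attainable commands, an optimal action loses only a fraction $O(\epsilon+\delta)$ of its probability per iteration. The gains from regularization accumulate and hold this probability at a level independent of $\epsilon$. The earlier analysis uses only the gain $\epsilon/|\mathcal A|$ from the latest iteration.

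### 1.1 Outline

Section 2 fixes the setting, and section 3 analyzes a single iteration. Section 4 treats a finite number of unregularized iterations. Section 5 derives the critical exponents, and section 6 turns to entropy regularization. Sections 7 and 8 contain related work and conclusions. The examples are worked out in appendix A.

## 2 Background

We use the framework of Štrupl et al. (2025) and recall all that is needed.

### 2.1 Command Extensions

Let $\mathcal S,\mathcal A,\mathcal G$ be finite sets of states, actions and goals. Let $\lambda$ be a transition kernel, $\rho:\mathcal S\to\mathcal G$ a goal map and $N\ge2$ the maximum horizon. The *Command Extension* (CE) has extended states $\bar s=(s,h,g)$.

An episode starts from a distribution $\bar\mu$ on extended states with $1\le h\le N$. We call the elements of $\operatorname{supp}\bar\mu$ the *issued commands*. In each step the agent draws $a\sim\pi(\cdot|s,h,g)$ and moves to $(s',h-1,g)$ with $s'\sim\lambda(\cdot|s,a)$. The episode ends at $h=0$ and succeeds if then $\rho(s)=g$. The values $V^\pi(\bar s)$ and $Q^\pi(\bar s,a)$ are success probabilities, and $J^\pi=\sum_{\bar s}\bar\mu(\bar s)V^\pi(\bar s)$ is the goal-reaching objective. We write $S_t,H_t,A_t$ for the state, remaining horizon and action at time $t$.

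### 2.2 Nearly Deterministic Kernels and Critical States

Fix a deterministic kernel $\lambda_0$ with successor map $f(s,a)$. A transition to any other state is a *slip*. The kernel $\lambda$ is *$\delta$-close* if every transition slips with probability at most $\delta$. Equivalently, $\max_{s,a}\|\lambda(\cdot|s,a)-\lambda_0(\cdot|s,a)\|_1\le2\delta$. Throughout, $\lambda$ denotes a $\delta$-close kernel with $\delta>0$.

An extended state $(s,h,g)$ is *attainable* if some $h$ actions lead under $f$ from $s$ into $\rho^{-1}(g)$. For $h\geq1$ its *optimal actions* are
$$\mathcal O(s,h,g)=\{a:(f(s,a),h-1,g)\text{ is attainable}\}.$$
An *access path* to $\bar s$ is a slip-free path $\bar s_0,a_0,\dots,\bar s_t=\bar s$ that begins at an issued command. It has $t\le N-h$ steps.

A state with $h\ge1$ is *critical* if it is attainable and has an access path. These states form the set $\bar{\mathcal S}_{\lambda_0}$ of Štrupl et al. (2025), which we assume to be nonempty. An access path to a critical state consists of critical states and optimal actions. An optimal action at a critical state leads, without a slip, to a critical state or to success.

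Let $\mu_*$ be the smallest probability of an attainable issued command. The initial policy $\pi_0$ is positive, with smallest entry $\pi_*$.

### 2.3 The Regularized eUDRL Recursion

Let $m_\pi(\bar s)$ be the probability that an episode visits $\bar s$. The policy at $(s,h,g)$ is fitted to segments of length $h$ that begin at states $(s,h',g')$ with $(h',g')\in I(h,g)$. The spaces of all, trailing and diagonal segments correspond to
$$I(h,g)=\begin{cases}\{h,\dots,N\}\times\mathcal G&\text{on }\mathrm{Seg},\\ \{h\}\times\mathcal G&\text{on }\mathrm{Seg}^{\rm trail},\\ \{(h,g)\}&\text{on }\mathrm{Seg}^{\rm diag}.\end{cases}$$
For $\bar s=(s,h,g)$ define
$$T_\pi(\bar s)=\sum_{(h',g')\in I(h,g)}m_\pi(s,h',g'),$$
$$\mathrm{num}_\pi(\bar s,a)=\sum_{(h',g')\in I(h,g)}m_\pi(s,h',g')\,\mathbb P\big(A_0=a,\ \rho(S_h)=g\mid\text{start at }(s,h',g');\pi\big),\tag{2.1}$$
and $\mathrm{den}_\pi(\bar s)=\sum_a\mathrm{num}_\pi(\bar s,a)$. Up to a common normalization, these are the numerator and denominator of Štrupl et al. (2025, sections 3.1 and 4). The recursion is
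$$\sigma_{n+1}(a|\bar s)=\frac{\mathrm{num}_{\pi_n}(\bar s,a)}{\mathrm{den}_{\pi_n}(\bar s)},\qquad \pi_{n+1}(\cdot|\bar s)=R_\epsilon\big(\sigma_{n+1}(\cdot|\bar s)\big).$$
The *fitted policy* $\sigma_{n+1}$ is uniform where the denominator vanishes.

**Definition 1** (Admissible regularizer) A family $R_\epsilon:\Delta\mathcal A\to\Delta\mathcal A$, $\epsilon\in[0,1]$, is admissible if there are $L\ge0$ and $\vartheta:(0,\infty)\to(0,1]$ such that

- (R1) $R_\epsilon(\sigma)(a)\ge(1-L\epsilon)\sigma(a)$ always, and
- (R2) $R_\epsilon(\sigma)(a)\ge(1+K\epsilon)\sigma(a)$ whenever $K>0$ and $\sigma(a)\le\vartheta(K)$.

*Uniform mixing*, $R_\epsilon(\sigma)=(1-\epsilon)\sigma+\epsilon/|\mathcal A|$, gives the $\epsilon$-eUDRL recursion of Štrupl et al. (2025, section 8). It is admissible with $L=1$ and $\vartheta(K)=1/((K+1)|\mathcal A|)$. By (R1), $\epsilon=0$ always gives plain eUDRL.

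The quantity of interest is the error
$$E_n=\max_{\bar s\text{ critical}}\big(1-\sigma_n(\mathcal O(\bar s)|\bar s)\big).$$
For a fixed mixing weight, relative continuity of the accumulation points means that $\limsup_nE_n\to0$ as $\lambda\to\lambda_0$. By (R1),
$$\pi_n(\mathcal O(\bar s)|\bar s)\ge1-E_n-L\epsilon\qquad(n\ge1,\ \bar s\text{ critical}).\tag{2.2}$$

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $N$, $|\mathcal A|$, $\mu_*$, $\pi_*$, $L$ and $\vartheta$. We drop subscripts and arguments when they are clear.

## 3 Estimates for a Single Iteration

In this section $\pi$ is any policy, $\sigma$ is the policy fitted to its episodes, $\bar s=(s,h,g)$ is critical, and $N\delta\le1/2$. Thus $(1-\delta)^N\ge1/2$. The first lemma collects estimates of the kind used by Štrupl et al. (2025).

**Lemma 2** (Elementary bounds)

1. We have $\mathrm{den}\le T\le N$ and $\sum_{a\notin\mathcal O}\mathrm{num}(\bar s,a)\le N\delta T$. Moreover $T\le1$ on $\mathrm{Seg}^{\rm trail}$, and also when $h=N$.
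2. We have $\mathrm{num}(\bar s,a)\ge m(\bar s)\pi(a|\bar s)Q^\pi(\bar s,a)$, and hence $\mathrm{den}\ge mV^\pi$.
3. If $\pi(\mathcal O)\ge1-e\ge 0$ at all critical states of horizon less than $h$, then $Q^\pi(\bar s,a)\ge(1-\delta)^h(1-e)^{h-1}$ for optimal $a$. If the assumption also holds at $\bar s$, then $V^\pi(\bar s)\ge(1-\delta)^h(1-e)^h$. Both bounds are at least $1-N(\delta+e)$.
4. Every access path gives $m(\bar s)\ge\mu_*\prod_{i<t}(1-\delta)\pi(a_i|\bar s_i)$.
5. For optimal $a$ we have $\mathrm{num}_{\pi_0}(\bar s,a)\ge w_0:=\mu_*\pi_*^N/2$. Hence $E_1\le N^2\delta/w_0$.

**Proof** An episode passes each horizon at most once, so $\sum_{g'}m(s,h',g')\le1$. After a non-optimal action, $g$ can be reached on time only through a slip, which has probability at most $N\delta$. This proves point 1. Point 2 keeps only the term $(h',g')=(h,g)$ of (2.1). Point 3 bounds the probability of choosing only optimal actions and never slipping. Point 4 bounds the probability of the given path. For point 5, continue an access path by $a$ and then by optimal actions. The resulting episode has probability at least $\mu_*\pi_*^N(1-\delta)^N$. ∎

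Point 3 converts policy errors into value errors. Unattainable commands have value at most $N\delta$ under every policy, so (2.2) gives
$$\max_\pi J^\pi-J^{\pi_n}\le N(\delta+L\epsilon+E_n).\tag{3.1}$$

The next estimate does not involve the visitation probability of $\bar s$.

**Lemma 3** (Short remaining horizons) If $\pi\ge u>0$ everywhere, then $1-\sigma(\mathcal O|\bar s)\le2N\delta/u^h$.

**Proof** Fix $h$ actions that lead from $s$ to $g$. Whatever its own command, each episode counted in $T$ takes these actions without slipping with conditional probability at least $u^h/2$. So $\mathrm{den}\ge Tu^h/2$, and $T\ge m>0$. Divide the bound of lemma 2, point 1 by this. ∎

**Lemma 4** (Dilution by failed episodes) Assume $I(h,g)=\{h\}\times\mathcal G$ and $m=m(\bar s)>0$, and let $\varphi\in[0,1)$. Suppose that $V^\pi(\bar s)$ and $Q^\pi(\bar s,a)$ are at least $1-\varphi$. Suppose also that the failed episodes that visit $s$ with remaining horizon $h$ have total probability at most $\varphi$. Then
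$$\Big(1-\frac{2\varphi}{m}\Big)\pi(a|\bar s)\le\sigma(a|\bar s)\le\frac{\pi(a|\bar s)+\varphi/m}{1-\varphi}.$$

**Proof** The terms of (2.1) with $g'\ne g$ count episodes that end at $g$ and therefore fail. Hence
$$m\pi(a|\bar s)(1-\varphi)\le\mathrm{num}(\bar s,a)\le m\pi(a|\bar s)+\varphi,\qquad m(1-\varphi)\le\mathrm{den}\le m+\varphi.$$
Finally, $(1-\varphi)/(1+\varphi/m)\ge1-\varphi-\varphi/m\ge1-2\varphi/m$. ∎

## 4 The Stability of eUDRL for a Finite Number of Iterations

Štrupl et al. (2025, section 6) show that without regularization $E_n\to0$ as $\delta\to0$, for each fixed $n$. They leave the dependence on $n$ undetermined. It is as follows.

**Theorem 5** (Growth of the error without regularization) Let $\epsilon=0$.

1. In every segment space, $E_n\le\delta\exp(Cn^{N-1})$ for all $n\ge1$.
2. On $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$ there is a CE with uniform $\pi_0$ in which, for every small $\delta$, some $\delta$-close kernel gives
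$$1-E_{n+1}\le C\Big(\delta+\delta^{-1}2^{-\binom{n-1}{N-1}}\Big)\qquad(n\ge1).$$

Consequently, in the worst case the first iteration with $E_n\ge1/2$ has order $(\log(1/\delta))^{1/(N-1)}$.

**Proof** Point 2 is proved in example 2. For point 1 put $q=\pi_*^N/2$ and $b=\mu_*q/(2N)$, and define
$$\ell_h(0)=1,\qquad\ell_h(j+1)=1+\sum_{i=h}^N\ell_i(j).$$
By downward induction on $h$, $\ell_h$ is increasing and is a polynomial of degree $N-h+1$. It therefore suffices to prove $E_n\le4N^2\delta b^{-\ell_2(n)}$. We may assume that the right side is at most $1$, so that $\delta\le1/(4N)$.

We show by induction on $j\le n$ that optimal actions at critical states of horizon $h$ satisfy $\pi_j(a|\bar s)\ge b^{\ell_h(j)}$, and that
$$E_j\le N\delta b^{-\ell_2(j)}\le\frac1{4N}\qquad\text{if }j\ge1.$$
The case $j=0$ holds because $\pi_*\ge b$.

Assume the claim for some $j<n$. At critical states, $V^{\pi_j}$ and the action-values of optimal actions are at least $q$. For $j=0$ this follows by considering one successful path, and for $j\ge1$ it follows from lemma 2, point 3. Point 4 gives $m\ge(\mu_*/2)\,b^{\sum_{i>h}\ell_i(j)}$. Points 1 and 2 now yield
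$$\pi_{j+1}(a|\bar s)\ge\frac{m\,\pi_j(a|\bar s)\,q}{N}\ge b^{\ell_h(j+1)},\qquad 1-\sigma_{j+1}(\mathcal O|\bar s)\le\frac{N^2\delta}{mq}\le N\delta b^{-\ell_2(j+1)}.$$
This completes the induction. ∎

## 5 Noise Thresholds as the Number of Iterations Approaches Infinity

We prove three upper bounds and then combine them with the examples.

### 5.1 Asymptotic Continuity for Arbitrary Commands

Call a critical state a *fork* if it has more than one optimal action. Let $\mathrm{dep}(\bar s)$ be the least number of forks among $\bar s_0,\dots,\bar s_{t-1}$ on an access path to $\bar s$. Since $\mathrm{dep}(s,h,g)\le N-h$,
$$k_*:=\max_{(s,h,g)\text{ critical}}\min\{h,\mathrm{dep}(s,h,g)\}\le\lfloor N/2\rfloor.$$
Each of the two special assumptions of Štrupl et al. (2025, sections 7.1 and 7.2) implies $k_*=0$. The next theorem therefore contains the continuity assertions of all three of their asymptotic theorems.

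**Theorem 6** (Location of accumulation points for arbitrary commands) Consider uniform mixing in any segment space. Put $u=\epsilon/|\mathcal A|$, with $u^0=1$.

1. Let $0\le\epsilon\le1/(8N)$, with $\epsilon>0$ unless $k_*=0$. Suppose that $N^2\delta/w_0$ and $\gamma_*:=4N^2\delta/(\mu_*u^{k_*})$ are at most $1/(8N)$. Then $E_n\le\gamma_*$ for all $n\ge2$.
2. Let $0<\epsilon<1$ and suppose that
$$\gamma:=\frac{8N^2\delta}{\mu_*(1-\epsilon)^Nu^{\lfloor N/2\rfloor}}\le\frac1{4N}.$$
Then $\limsup_nE_n\le\gamma$ for every $\pi_0$. On $\mathrm{Seg}^{\rm diag}$ the same holds with $\gamma:=4N\delta/(1-\epsilon)^N$.

**Proof** *1.* Lemma 2, point 5 gives $E_1\le1/(8N)$. So it suffices to show that $E_n\le1/(8N)$ implies $E_{n+1}\le\gamma_*$ for $n\ge1$.

If $h\le k_*$, apply lemma 3. Otherwise $\mathrm{dep}(\bar s)\le k_*$. By (2.2), $\pi_n(\mathcal O)\ge1-1/(4N)$ on critical states, and also $\delta\le1/(4N)$. Hence $V^{\pi_n}(\bar s)\ge1/2$. On an access path, each action has probability at least $u$ at a fork and at least $1-1/(4N)$ elsewhere. Thus $m\ge\mu_*u^{k_*}/2$. The error at $\bar s$ is at most $N^2\delta/(mV^{\pi_n})\le\gamma_*$.

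*2.* Put $z_n=\sigma_n(\mathcal O|\bar s)$. This is positive for $n\ge2$, since $\pi_{n-1}\ge u$. We prove $\limsup_n(1-z_n)\le\gamma$ by induction on the horizon $h$ of $\bar s$. Lemma 3 settles $h\le\lfloor N/2\rfloor$.

For larger $h$, access paths have at most $\lfloor N/2\rfloor$ steps, so $m\ge\mu_*u^{\lfloor N/2\rfloor}/2$. For large $n$ the errors at lower horizons are at most $2\gamma$. Optimal actions then satisfy
$$Q^{\pi_n}(\bar s,a)\ge(1-\delta)^h\big((1-\epsilon)(1-2\gamma)\big)^{h-1}\ge(1-\epsilon)^{N-1}/4.$$
Their numerators sum to at least $m(1-\epsilon)^Nz_n/4\ge N^2\delta z_n/\gamma$. The other numerators sum to at most $N^2\delta$. Therefore
$$z_{n+1}\ge\frac{z_n}{z_n+\gamma}.$$
For $y_n=1/z_n-1$ this reads $y_{n+1}\le\gamma(1+y_n)$. Hence $\limsup_ny_n\le\gamma/(1-\gamma)$, which is the claim.

On $\mathrm{Seg}^{\rm diag}$ we have $T=m>0$, so the non-optimal numerators sum to at most $N\delta m$. The factor $m$ cancels, and the same recursion holds at every horizon with the second value of $\gamma$. ∎

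### 5.2 Attainable Commands and Trailing Segments

In this setting the horizon disappears from the exponent. The argument tolerates fitting errors, so we include them. A run is *$\zeta$-accurate* if $\pi_j=R_\epsilon(\tilde\sigma_j)$, where $\tilde\sigma_j$ is within total variation distance $\zeta$ of $\sigma_j$ at each critical state. Elsewhere $\tilde\sigma_j$ may be arbitrary. As before, $\sigma_j$ is the exact fit to $\pi_{j-1}$ and defines $E_j$.

**Theorem 7** (Linear threshold) Consider $\mathrm{Seg}^{\rm trail}$ with an admissible regularizer, and let all issued commands be attainable. There are $c,C>0$ with the following property. If $n\ge1$, $0\le\epsilon\le c$ and
$$\delta+\zeta\le c\,(\epsilon+1/n),$$
then every $\zeta$-accurate run satisfies, for $1\le j\le n$ and all critical $\bar s$,
$$E_j\le C\delta,\qquad\pi_j(\mathcal O|\bar s)\ge1-C\delta-\zeta-L\epsilon.$$
In particular, these bounds hold for all $j\ge1$ if $\delta+\zeta\le c\epsilon$.

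The proof keeps every optimal action above a level $\theta_h$ that is independent of $\epsilon$, $\delta$ and $n$. Dilution at a state is controlled by its visitation probability, which involves only larger horizons. So the levels can be chosen one after another.

**Proof** *Choice of constants.* For $h=N,N-1,\dots,1$ define successively
$$m_h=\frac{\mu_*}{2}\prod_{i=h+1}^N\theta_i,\qquad D_h=1+\frac{2NL}{m_h},\qquad\theta_h=\min\Big\{\frac{\vartheta(2D_h)}4,\frac{w_0}8\Big\}.$$
Put $w=\min\{w_0,m_1/2\}$, $C=N/w$ and $\varphi=N(\delta+C\delta+\zeta+L\epsilon)$. Then $2\varphi/m_h=(D_h-1)\epsilon+O(\delta+\zeta)$. Hence, for small enough $c$, the hypotheses imply for all $h$ that
$$\varphi\le\frac12,\qquad\zeta\le\frac{w_0}2,\qquad D_h\epsilon\le\frac14,\qquad\frac{2\varphi}{m_h}+\frac{\zeta}{\theta_h}\le D_h\epsilon+\frac1{4n}.\tag{5.1}$$
The first condition includes $N\delta\le1/2$ and $L\epsilon\le1/2$.

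We prove by induction on $j\le n$ that $E_j\le C\delta$ and that
$$\pi_j(a|\bar s)\ge2\theta_h\Big(1-\frac1{2n}\Big)^{j-1}\tag{5.2}$$
for optimal actions at critical states of horizon $h$. The right side of (5.2) is at least $\theta_h$. The asserted bound on $\pi_j(\mathcal O|\bar s)$ follows from $E_j\le C\delta$ and (R1).

*Base case.* Since $T\le1$, lemma 2 gives $E_1\le N\delta/w_0$ and $\sigma_1(a|\bar s)\ge w_0$. Thus $\pi_1(a|\bar s)\ge(w_0-\zeta)/2\ge w_0/4\ge2\theta_h$.

*Induction.* Assume both claims for some $j<n$. By lemma 2, points 3 and 4, critical states of horizon $h$ and their optimal actions satisfy
$$m(\bar s)\ge m_h,\qquad V^{\pi_j}(\bar s)\ge1-\varphi,\qquad Q^{\pi_j}(\bar s,a)\ge1-\varphi.$$
Hence $\mathrm{den}_{\pi_j}(\bar s)\ge w$ and $E_{j+1}\le N\delta/w=C\delta$.

Every issued command is critical, so an episode fails with probability at most $\varphi$. Lemma 4, the bound $\pi_j(a|\bar s)\ge\theta_h$ and (5.1) give
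$$\tilde\sigma_{j+1}(a|\bar s)\ge\Big(1-D_h\epsilon-\frac1{4n}\Big)\pi_j(a|\bar s).$$
If $\tilde\sigma_{j+1}(a|\bar s)>\vartheta(2D_h)$, then (R1) gives $\pi_{j+1}(a|\bar s)\ge\vartheta(2D_h)/2\ge2\theta_h$. Otherwise (R2) applies. With $x=D_h\epsilon\le1/4$ we have $(1+2x)(1-x)\ge1$, and so
$$\pi_{j+1}(a|\bar s)\ge(1+2x)\Big(1-x-\frac1{4n}\Big)\pi_j(a|\bar s)\ge\Big(1-\frac1{2n}\Big)\pi_j(a|\bar s).$$
In both cases (5.2) holds for $j+1$. ∎

The condition on $\delta$ is sharp up to its constant. In example 1, every regularizer satisfying (R1) has
$$1-E_{n+3}\le86\,\frac{L\epsilon+1/n}{\delta}.$$
Thus the worst-case error passes from $O(\delta)$ to above $1/2$ while $\delta/(\epsilon+1/n)$ crosses a bounded range. Without regularization, the guaranteed number of safe iterations has exact order $1/\delta$, far above that of theorem 5. With $\epsilon=\delta/c$ and exact fitting, the policy error and the gap (3.1) are $O(\delta)$ at all iterations $n\ge1$.

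**Corollary 8** (Finite batches) In the setting of theorem 7 let $\epsilon\le c$ and $\delta\le\frac c2(\epsilon+1/n)$. Let each $\tilde\sigma_j$ be the empirical conditional distribution computed from $B$ fresh independent episodes. A batch size $B=O\big((\epsilon+1/n)^{-2}\log(2n|\bar{\mathcal S}_{\lambda_0}||\mathcal A|/p)\big)$ suffices for the conclusions of the theorem to hold up to iteration $n$ with probability at least $1-p$, where $\zeta=\frac c2(\epsilon+1/n)$.

**Proof** Each numerator is the probability of an event of one episode. Apply the inequality of Hoeffding (1963) conditionally on the past, followed by a union bound. Except with probability $2n|\bar{\mathcal S}_{\lambda_0}||\mathcal A|\exp(-2Bw^2\zeta^2/|\mathcal A|^2)$, all numerators at critical states are estimated within $w\zeta/|\mathcal A|$ in all $n$ iterations. On this event, $\mathrm{den}\ge w$ implies a total variation error of at most $\zeta$. The preceding proof gives $\mathrm{den}_{\pi_j}\ge w$ as long as the first $j$ fits are $\zeta$-accurate. By induction all $n$ fits are. ∎

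### 5.3 Extending the Result to the Space of All Segments

On $\mathrm{Seg}$, pieces of longer successful episodes also dilute the policy. Only the states of horizon $N$ are free of this effect. To exploit this we need a bound that weights errors by the amount of data. Its proof is an occupancy argument in the tradition of Derman and Strauch (1966); compare also Brandfonbrener et al. (2022, theorem 1).

**Lemma 9** (Weighted failure probability) On $\mathrm{Seg}$, let $\sigma$ be fitted to $\pi$, and let $V_0^\sigma$ be its value under $\lambda_0$. Then $\mathrm{den}_\pi(\bar s)\big(1-V_0^\sigma(\bar s)\big)\le N^2\delta$.

**Proof** Fix $g$. Put $U(s,h)=1-V_0^\sigma(s,h,g)$ for $h\ge1$ and $U(s,0)=\mathbf 1\{\rho(s)\ne g\}$. Let $Z_h=\sum_s\mathrm{den}_\pi(s,h,g)U(s,h)$ for $h\geq1$, and $Z_0=0$. The Bellman equation and $\mathrm{den}\cdot\sigma=\mathrm{num}$ give
$$Z_h=\sum_{t=0}^{N-h}\mathbb E_\pi\big[\mathbf 1\{H_t\ge h,\ \rho(S_{t+h})=g\}\,U(f(S_t,A_t),h-1)\big].$$
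Replacing $f(S_t,A_t)$ by $S_{t+1}$ changes each term by at most $\delta$. The resulting sum vanishes for $h=1$. For $h\ge2$ it is at most $Z_{h-1}$, because deleting the first step of a segment leaves a segment with the same outcome. So $Z_h\le Z_{h-1}+N\delta$, and $Z_h\le N^2\delta$. ∎

**Theorem 10** (Attainable commands on $\mathrm{Seg}$) Consider uniform mixing on $\mathrm{Seg}$, let all issued commands be attainable, and put $\kappa=\max\{1,\lfloor(N-1)/2\rfloor\}$. There are $c,C>0$ such that $0<\epsilon\le c$ and $\delta\le c\epsilon^\kappa$ imply $E_n\le C\delta/\epsilon^\kappa$ for all $n\ge1$.

**Proof** Call the critical states of horizon $N$ *top states*. They are issued commands, so they have $m\ge\mu_*$. Put
$$D=\frac{4N}{\mu_*},\qquad\theta=\min\Big\{w_0,\frac1{(2D+1)|\mathcal A|}\Big\},\qquad C=\frac{4N^2|\mathcal A|^\kappa}{\mu_*\theta}.$$
Since $\kappa\ge1$, we can choose $c$ so small that the hypotheses imply
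$$D\epsilon\le\frac12,\qquad N\Big(\delta+\epsilon+\frac{C\delta}{\epsilon^\kappa}\Big)\le\frac12,\qquad N\delta+\frac{N^2\delta}{w_0\theta}\le N\epsilon.$$
We prove three claims by induction on $n\ge1$:

- (i) $E_n\le C\delta/\epsilon^\kappa$;
- (ii) $\sigma_n(a|\bar s)\ge\theta$ for optimal actions at top states;
- (iii) $\mathrm{den}_{\pi_{n-1}}(\bar s)\ge w_0$ at top states.

For $n=1$ they follow from lemma 2, points 1 and 5. Assume them for $n$. By (i), $V^{\pi_n}\ge1/2$ on critical states. This gives (iii) for $n+1$, since $\mu_*/2\ge w_0$. By (ii), optimal actions at top states have $\pi_n(a|\bar s)\ge(1+2D\epsilon)\theta$.

For (i), lemma 3 covers $h\le\kappa$. If $h>\kappa$, an access path takes at most $\kappa$ actions outside top states, because $N-h-1\le N-\kappa-2\le\kappa$. It takes at most one action at a top state. So $m\ge\mu_*\theta(\epsilon/|\mathcal A|)^\kappa/2$, and the error is at most $2N^2\delta/m\le C\delta/\epsilon^\kappa$.

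For (ii), let $\bar s$ be a top state and $a$ an optimal action. Write $Q_0^{\sigma_n}$ for action-values under $\lambda_0$. By (ii), (iii) and lemma 9,
$$\theta\big(1-Q_0^{\sigma_n}(\bar s,a)\big)\le1-V_0^{\sigma_n}(\bar s)\le N^2\delta/w_0.$$
Passing from $(\sigma_n,\lambda_0)$ to $(\pi_n,\lambda)$ retains at least the fraction $(1-\epsilon)^N(1-\delta)^N$ of the probability of each path. Hence $Q^{\pi_n}(\bar s,a)$ and $V^{\pi_n}(\bar s)$ are at least $1-2N\epsilon$. Every episode of horizon $N$ starts at a top state, so lemma 4 applies with $\varphi=2N\epsilon$. It gives
$$\sigma_{n+1}(a|\bar s)\ge(1-D\epsilon)(1+2D\epsilon)\theta\ge\theta.$$
This completes the induction. ∎

### 5.4 The Main Theorem

**Theorem 11** (Critical exponents for the relative continuity of limit policies) Consider uniform mixing. Fix $N\ge2$ and an entry $\kappa$ of table 1.

1. For every CE and deterministic kernel belonging to this entry, and every $\pi_0>0$, there are $c,C>0$ such that all $\delta$-close kernels satisfy
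$$\limsup_nE_n\le C\,\frac{\delta}{\epsilon^\kappa}\qquad\text{whenever }0<\epsilon\le c,\ \delta\le c\epsilon^\kappa.$$
2. If $\kappa\ge1$, the entry contains a CE with two actions, a deterministic kernel and a critical state $\bar s$ with the following property. For all $\epsilon,\delta\in(0,1/8]$ there is a $\delta$-close kernel such that, starting from the uniform policy,
$$\limsup_n\sigma_n(\mathcal O(\bar s)|\bar s)\le C\,\frac{\epsilon^\kappa}{\delta}.$$

**Proof** The diagonal row and the right column of point 1 are theorem 6, point 2. The remaining entries are theorems 7 and 10.

For point 2, example 1 covers attainable commands on $\mathrm{Seg}^{\rm trail}$, and on $\mathrm{Seg}$ when $N=2$. Variant A of example 2 covers attainable commands on $\mathrm{Seg}$ when $N\ge3$. Variant U covers the right column. ∎

## 6 Entropy-Regularized Recursion

ODT regularizes by entropy, for which Štrupl et al. (2025) use uniform mixing as a proxy. We can treat it directly. Add $\epsilon$ times the policy's entropy to the log-likelihood of each training sample. For tabular policies the maximization separates over extended states and gives
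$$R_\epsilon(\sigma)=\operatorname*{argmax}_{p\in\Delta\mathcal A}\ \sum_a\sigma(a)\log p(a)+\epsilon\,\mathrm{Ent}(p),\qquad\mathrm{Ent}(p)=-\sum_ap(a)\log p(a).\tag{6.1}$$

**Lemma 12** (Admissibility) The regularizer (6.1) is admissible with $L=\log|\mathcal A|$ and $\vartheta(K)=\exp(-K)/((K+1)|\mathcal A|)$.

**Proof** For $\epsilon=0$ it is the identity. For $\epsilon>0$ the objective is strictly concave. Its maximizer $p$ is interior, because the entropy has infinite inward derivative at the boundary. So $\sigma(a)/p(a)-\epsilon\log p(a)$ is constant in $a$. Averaging under $p$ identifies the constant and yields
$$\sigma(a)=p(a)\big(1+\epsilon\,\mathrm{Ent}(p)+\epsilon\log p(a)\big).\tag{6.2}$$
The bracket is at most $1+L\epsilon$, which gives (R1).

If $p(a)\le\exp(-K)/|\mathcal A|$, the bracket is at most $1-K\epsilon$, and so $(1+K\epsilon)\sigma(a)\le p(a)$. Otherwise $p(a)>(1+K)\vartheta(K)$. Either way (R2) holds. ∎

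Theorem 7 and corollary 8 therefore apply. Relative continuity says nothing about how probability is divided among the optimal actions. With entropy regularization this too can be determined. Let $\pi^\circ(\cdot|\bar s)$ be uniform on $\mathcal O(\bar s)$.

**Theorem 13** (Ordinary continuity of limit policies) Consider the exact recursion on $\mathrm{Seg}^{\rm trail}$ with regularizer (6.1), and let all issued commands be attainable. There are $c,C>0$ such that for $0<\epsilon\le c$, $\delta\le c\epsilon$, $n\ge1$ and all critical $\bar s$,
$$\|\pi_n(\cdot|\bar s)-\pi^\circ(\cdot|\bar s)\|_1\le C\Big(\frac{\delta+\exp(-1/(2\epsilon))}{\epsilon}+(1+\epsilon/2)^{-n}\Big).$$
Thus, as $\epsilon\to0$ and $\delta/\epsilon\to0$, all accumulation points tend to $\pi^\circ$ on the critical states, whatever the initial policy $\pi_0>0$.

**Proof** Put $\xi=\delta+\exp(-1/(2\epsilon))$, which is small when $c$ is. Equation (6.2) implies $p(a)\le\max\{2\sigma(a),\exp(-1/(2\epsilon))\}$. With theorem 7 this gives $1-\pi_n(\mathcal O|\bar s)=O(\xi)$ on critical states. Lemma 4 therefore applies with $\varphi=O(\xi)$.

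The proof of theorem 7 bounds $m(\bar s)$ and the probabilities of optimal actions below by constants. Hence
$$\log\sigma_{n+1}(a|\bar s)=\log\pi_n(a|\bar s)+O(\xi)\qquad(a\in\mathcal O(\bar s),\ n\ge1).$$
The same lower bounds show that $\Delta_n=\max_{a,a'\in\mathcal O(\bar s)}\log\big(\pi_n(a|\bar s)/\pi_n(a'|\bar s)\big)$ is bounded by a constant.

Let $a,a'$ attain $\Delta_{n+1}$, and let $X,Y$ be their brackets in (6.2). Then $0<Y\le X\le2$ and $X-Y=\epsilon\Delta_{n+1}$. Since $\log(X/Y)\ge(X-Y)/X$,
$$\Delta_n+O(\xi)\ge\log\frac{\sigma_{n+1}(a|\bar s)}{\sigma_{n+1}(a'|\bar s)}=\Delta_{n+1}+\log\frac XY\ge\Big(1+\frac\epsilon2\Big)\Delta_{n+1}.$$
Iteration gives $\Delta_n=O\big((1+\epsilon/2)^{-n}+\xi/\epsilon\big)$. The distance to $\pi^\circ$ is $O(\Delta_n+\xi)$. ∎

## 7 Related Work

### 7.1 Reward-Weighted Regression

On diagonal segments, unregularized eUDRL is Reward-Weighted Regression, whose convergence was proved by Štrupl et al. (2022a). Russo (2026) and Brun and Sun (2026) study this update under the name of success conditioning, and the latter give convergence rates. No episode is relabeled there, so different commands do not interfere. The diagonal row of table 1 reflects this and is included for comparison.

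### 7.2 UDRL

Štrupl et al. (2022b) and Paster et al. (2022) show that conditioning on outcomes can fail in stochastic environments. The following works are closest to ours.

**Štrupl et al. (2025)** provide the setting and the theorems improved here. We take from them the segment spaces, the critical states, the separation of optimal from non-optimal numerators, and the comparison with $z\mapsto z/(z+\gamma)$ in theorem 6. Their regularized estimate rests on a visitation bound proportional to $(\epsilon/|\mathcal A|)^N$ and comes without a matching example.

**Brandfonbrener et al. (2022)** bound the error of one round of return conditioning in a nearly deterministic environment, in terms of how well the data cover the command. In an iteration, the learner produces its own coverage. Our thresholds describe when it maintains enough of it at every critical state.

**Eysenbach et al. (2022)** decompose outcome-conditioned imitation into an averaging step and an improvement step, and show that averaging can be harmful. Lemma 4 bounds this harm by the probability of failure. The way regularization offsets it in theorem 7 resembles mutation–selection balance in population genetics (Haldane, 1927).

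**Zheng et al. (2022)** introduce the entropy term behind (6.1). They also adapt its multiplier, use a replay buffer and command twice the expert return. Such commands need not be attainable, so section 6 describes an idealization of their method.

## 8 Conclusion

### 8.1 Stability at a Finite Number of Iterations

Without regularization, near-optimality on all critical states is guaranteed for order $(\log(1/\delta))^{1/(N-1)}$ iterations. With trailing segments and attainable commands it is guaranteed for order $1/\delta$ iterations. Both orders are exact.

### 8.2 Stability at an Infinite Number of Iterations

The requirement $\delta\lesssim\epsilon^N$ can be replaced by $\delta\lesssim\epsilon^\kappa$ with $\kappa$ as in table 1, and by no smaller exponent. With trailing segments and attainable commands, regularization of the same order as the noise suffices, for uniform mixing and for entropy alike.

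Sharpness refers to exponents in the worst case at fixed $N$. Our constants deteriorate quickly with $N$ and have not been optimized. The lower bounds concern the policy at the worst critical state and do not imply a large loss in the goal-reaching objective. We do not prove that the iterates converge at fixed $\delta$ and $\epsilon$.

## Appendix A. Examples Attaining the Thresholds

In both examples $\mathcal A=\{0,1\}$, fitting is exact and $\pi_0$ is uniform.

**Example 1** (A fork) The states are $x_0,x_1,y,g,d$, where $g$ and $d$ are absorbing, and $\rho$ is the identity. Set
$$f(x_0,1)=x_1,\quad f(x_0,0)=y,\quad f(y,\cdot)=g,\quad f(x_1,1)=g,\quad f(x_1,0)=d.$$
The only slip sends $(x_1,0)$ to $g$ with probability $\delta\le1/8$. The commands $(x_0,2,g)$ and $(x_1,1,d)$ are issued with probability $1/2$ each. Both are attainable, and they are allowed for every maximum horizon $N\ge2$.

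The state $\bar s=(x_1,1,g)$ is critical with $\mathcal O(\bar s)=\{1\}$. Each of $x_0,x_1$ is visited with only one remaining horizon. So the following computation is the same on $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$.

*Claim.* For every regularizer satisfying (R1) and every $n\ge1$,
$$\sigma_{n+3}(1|\bar s)\le86\gamma/\delta,\qquad\text{where }e=L\epsilon,\ \gamma=e+1/n.$$

**Proof** Put $\tau=42\gamma$. We may assume $\tau\le\delta$, since otherwise the bound exceeds $1$. By (R1), regularization raises a probability by at most $e$. Write
$$p_j=\pi_j(1|x_0,2,g),\qquad r_j=\pi_j(1|\bar s),\qquad t_j=\pi_j(1|x_1,1,d).$$
Action $1$ at $x_1$ never yields $d$, so $t_j\le e$ for $j\ge1$. At $\bar s$, the numerator of action $1$ is then $(p_jr_j+t_j)/2\le(p_j+e)/2$. That of action $0$ is at least $\delta(1-t_j)/2\ge\delta/4$. Thus for $j\ge1$,
$$\sigma_{j+1}(1|\bar s)\le\frac{2(p_j+e)}{\delta},\qquad1-r_{j+1}\ge\frac{(1-e)\delta}{2p_j+3\delta}.\tag{A.1}$$
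With $v_j=r_j+\delta(1-r_j)$, the update at $x_0$ satisfies
$$p_{j+1}\le\frac{p_jv_j}{p_jv_j+1-p_j}+e\le p_j-p_j(1-p_j)(1-\delta)(1-r_j)+e.$$
In particular $p_1,p_2\le1/2+2e\le2/3$. If $j\ge2$ and $p_j\le2/3$, then $(1-p_j)(1-\delta)(1-e)\ge1/4$, and (A.1) gives
$$p_{j+1}\le p_j\Big(1-\frac{\delta}{8p_{j-1}+12\delta}\Big)+e.$$
The right side increases in both $p_j$ and $p_{j-1}$.

Let $P_1=2/3$ and $P_j=\max\{\tau,\,2/3-(j-2)\gamma\}$ for $j\ge2$. We show $p_j\le P_j$ by induction, the cases $j=1,2$ being known. Since $8P_{j-1}\le8P_j+\delta$, $P_j\ge\tau$ and $\tau\le\delta$,
$$p_{j+1}\le P_j-\frac{P_j\delta}{8P_j+13\delta}+e\le P_j-\frac{\tau}{21}+e\le P_j-\gamma\le P_{j+1}.$$
As $n\gamma\ge1$, we obtain $p_{n+2}\le\tau$. The first inequality in (A.1) proves the claim. ∎

**Example 2** (A ladder) Fix $1\le k\le N-1$. The states are a chain $x_0,\dots,x_N$, corridors $y_{i,t}$ for $0\le i<t\le N$, targets $d_0,\dots,d_k$ and a sink $\bot$. At $x_i$ with $i<N$ the agent can *advance* or *exit*:
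$$f(x_i,1)=x_{i+1},\qquad f(x_i,0)=y_{i,i+1}.$$
Further, $f(y_{i,t},\cdot)=y_{i,t+1}$ for $t<N$, and $f(y_{i,N},\cdot)=d_i$ for $i\le k$. All other transitions lead to $\bot$. The goal map equals $g$ at $x_N$ and at $y_{i,N}$ for $i<k$. It equals $d_j$ at $d_j$ and $\bot$ elsewhere.

The *main command* is $(x_0,N,g)$. There are two choices of *side commands*.

- Variant U issues $(x_j,N-j,d_j)$ for $0\le j\le k$. These are unattainable. Every episode at $x_i$ has remaining horizon $N-i$, so the computation is the same on $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$.
- Variant A issues $(x_j,N-j+1,d_j)$ for $1\le j\le k$. These are attainable. We use this variant on $\mathrm{Seg}$.

Each side command has probability $\nu$ and the main command has probability $\nu/8$, where $\nu$ normalizes the total. The state $\bar s=(x_k,N-k,g)$ is critical, and only advancing is optimal there.

There are two kinds of slips, taken to be disjoint events if they affect the same transition.

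- The transition into $y_{k,N}$ is redirected to $x_N$ with probability $\delta/2$.
- For each $i<N$, the transition into $y_{i,N}$ (variant U) or out of $y_{i,N}$ (variant A) is redirected to a uniformly chosen target with probability $\eta_i=\delta\tau^i/2$.

For $\tau\le1$ this kernel is $\delta$-close. Let $\delta\le1/8$. We use two settings of the parameters.

- *Regularized:* uniform mixing with $0<\epsilon\le1/8$, $\iota=\epsilon$ and $\tau=\epsilon^2/8$.
- *Unregularized:* $\epsilon=0$, variant U, $k=N-1$, $\iota=\delta^2$ and $\tau=\nu\iota/4$.

*Side commands exit.* We claim that for $n\ge1$, side command $j$ advances with probability at most $\iota$ at every $x_i$ with $j\le i<N$.

Among the episodes counted in $T$ for this extended state, let $\chi$ be the fraction that exits at $x_i$. An exit at $x_i$ yields $d_j$ with probability at least $\eta_i/(2(k+1))$. After advancing, that probability is at most $\tau\eta_i/(k+1)$. So the fitted probability of advancing is at most $2\tau/\chi$.

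In the regularized setting $\chi\ge\epsilon/2$. The fitted probability is then at most $\epsilon/2$, and at most $\epsilon$ after mixing. In the unregularized setting, side command $i$ exits at $x_i$ with probability at least $1/2$, by uniformity of $\pi_0$ or by induction. Hence $\chi\ge\nu/2$ and $2\tau/\chi\le\iota$. This proves the claim.

*The main command leaves the chain.* Put $p_n^{(i)}=\pi_n(1|x_i,N-i,g)$ and let $n\ge1$. Suppose that $i<k$ and that a side command starts at $x_i$. At $(x_i,N-i,g)$, the numerator of advancing is at most $(\nu/8)\prod_{l\le i}p_n^{(l)}+\iota$. That of exiting is at least $\nu(1-\iota)(1-\delta)\ge\nu/2$. Since $\epsilon\le\iota$,
$$p_{n+1}^{(i)}\le\frac14\prod_{l\le i}p_n^{(l)}+\frac{3\iota}{\nu}.\tag{A.2}$$
A side episode that advances at $x_k$ yields $g$ only if it advances $N-k$ times in a row. The numerator of exiting at $\bar s$ is at least $\nu(1-\iota)\delta/2\ge\nu\delta/4$. Therefore
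$$\sigma_{n+1}(\mathcal O|\bar s)\le\frac{4}{\nu\delta}\Big(\prod_{l<k}p_n^{(l)}+\iota^{N-k}\Big).\tag{A.3}$$

*The regularized setting.* By (A.2), $\limsup_np_n^{(i)}\le4\epsilon/\nu$. This holds for $0\le i<k$ in variant U and for $1\le i<k$ in variant A. Choose $k=\lfloor N/2\rfloor$ in variant U and $k=\lceil N/2\rceil$ in variant A. Then (A.3) gives
$$\limsup_n\sigma_n(\mathcal O|\bar s)\le\begin{cases}C\epsilon^{\lfloor N/2\rfloor}/\delta&\text{in variant U},\\ C\epsilon^{\lfloor(N-1)/2\rfloor}/\delta&\text{in variant A},\end{cases}$$
as required for theorem 11.

*The unregularized setting.* Let $\delta$ be so small that $z=12\iota/\nu\le1$. We claim that
$$p_n^{(i)}\le2^{-\binom{n-1}{i+1}}+z\qquad(n\ge1,\ 0\le i\le N-2).$$
This is trivial for $n=1$. For the induction step put $X=2^{-\binom{n-1}{i+1}}$ and $Y=2^{-\binom{n-1}{i}}$. Keep only the factors $l=i$ and $l=i-1$ in (A.2). For $i\ge1$ this gives
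$$p_{n+1}^{(i)}\le\frac{(X+z)(Y+z)+z}{4}\le XY+z=2^{-\binom{n}{i+1}}+z.$$
For $i=0$ it gives $p_{n+1}^{(0)}\le(X+2z)/4\le2^{-n}+z$. Inserting the bound for $i=N-2$ into (A.3) proves theorem 5, point 2. ∎
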